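# Consistency of density-convoluted tensor support vector machines: a threshold at π

Claude

*Autonomous unpublished manuscript*

The density-convoluted tensor support vector machine (DCT-SVM) smooths the hinge loss with a symmetric kernel whose bandwidth does not shrink. We ask which kernels make this classifier converge to the Bayes rule under a low-rank logistic model, whatever the distribution of the predictors. When the log-odds are bounded by $A$ in absolute value, we prove that such a kernel exists if and only if $A<\pi$. Below the threshold we give one explicitly. The Gaussian and Epanechnikov kernels fail for every $A>0$ and every bandwidth. For $A\ge\pi$, the smallest worst-case limiting excess error is $\exp\{-\pi^2/(4\mu)\}$ up to absolute constants, where $\mu$ is the margin measured on the log-odds scale. This order is attained by a new kernel built from theta series. The same kernel exactly minimizes the uniform log-odds error of Platt scaling.

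**AMS 2000 subject classifications:** Primary 62H30; secondary 62J12.

**Keywords and phrases:** Bayes consistency, Kernel density convolution, Optimal kernel, Platt scaling, Tensor data classification, Theta functions.

## 1. INTRODUCTION

Classifiers for tensor data are often linear with a low-rank coefficient, since samples are rarely large enough to support anything richer. A basic requirement for such a method is that it recover the Bayes rule when the data follow a logistic model of the same form. The requirement should hold for irregular predictors too, such as the impression counts recorded in online advertising.

Wang, Zhou, Yang and Mai [16] proposed DCT-SVM, which combines a CP decomposition with the convolution-smoothed hinge loss of [15]. Smoothing is often used with a vanishing bandwidth to approximate the ordinary SVM [6, 17]. In [16] the bandwidth stays fixed, so each kernel defines a classifier of its own. This raises a question that we have not seen posed: **is there a kernel for which DCT-SVM is consistent under the logistic model?**

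Theorem 2 of [16] appears to settle the matter. It asserts that the excess classification error is $O_p(n^{-1/8})$ for every admissible kernel whenever the Bayes rule is linear and of low rank. Its proof, however, applies the comparison inequality of [1] to the excess risk over linear scores, whereas that inequality needs the excess risk over all measurable scores. We show that the assertion fails, already for the Gaussian kernel and a logistic model supported on three points.

In this work we determine what can be achieved. A consistent kernel exists exactly when the bound on the log-odds is less than $\pi$. Equivalently, the class probabilities must be confined to a compact subinterval of
$$\left(\frac1{1+e^{\pi}},\ \frac{e^\pi}{1+e^{\pi}}\right)\approx(4.14\%,\ 95.86\%).$$
Below the threshold our kernel gives excess error $O(n^{-1/4})$, free of the tensor dimensions. At and above it we find the minimax order of the unavoidable error, and a kernel that attains it. That error is exponentially small in the width of the kernel. In contrast, enlarging the bandwidth $\delta$ of any fixed kernel leaves an error of order at least $1/\delta$.

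The closest earlier work concerns the link function of a margin loss [3, 11, 4]. In particular, [11, 4] describe the losses with a logistic link, and [4] notes that they give unbiased estimating equations. These descriptions do not say whether a density-convoluted hinge loss is among them. Limits on probability estimation with hinge-like losses appear in [2], and [7] interpolates between the SVM and logistic regression by a different construction. Consistency under a misspecified link is classical when the design is restricted [9]; see [5] for the ordinary SVM in binary choice models. Our lower bounds use three-point designs in the spirit of [10]. The difference equation at the center of our analysis is the recursion for the logistic-normal integral [12], with the sign of the variance reversed. Solving it formally amounts to removing a Gaussian component from the logistic law, a problem treated numerically in [14] for another purpose. To our knowledge, the threshold, the minimax order and the optimal kernel are new.

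### 1.1 Notations and structure

Let $\sigma(t)=1/(1+e^{-t})$, and let $\|\cdot\|$ be the Euclidean norm of a vector or vectorized tensor. The symbol $\circ$ denotes the outer product, and $\mathbf e_j$ is a coordinate vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Section 2 reviews DCT-SVM and introduces the new kernels. Section 3 states the theory, Section 4 covers computation, and Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2. METHODOLOGY

### 2.1 Review of DCT-SVM

The data are $n$ independent copies of $(y,\mathbf z,\mathcal X)$, with $y\in\{\pm1\}$, $\mathbf z\in\mathbb R^{p_0}$ and $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_M}$. The predictors are bounded, and we scale them so that $\|\mathbf z\|,\|\mathcal X\|\le1$. Let $\mathcal F$ consist of the scores
$$f=\alpha_0+\mathbf z^\top\boldsymbol\alpha+\langle\mathcal B,\mathcal X\rangle,\qquad \mathcal B=\sum_{r=1}^R\boldsymbol\beta^{(1r)}\circ\cdots\circ\boldsymbol\beta^{(Mr)},$$
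where, as in [16], $\beta^{(mr)}_1=1$ for $m<M$. The class $\mathcal F$ is closed under nonnegative scaling. Put $\|f\|=\max\{|\alpha_0|,\|\boldsymbol\alpha\|,\|\mathcal B\|\}$. Let $J(f)$ be the least value of $\|\boldsymbol\alpha\|^2+\sum_{m,r}\|\boldsymbol\beta^{(mr)}\|^2$ over the representations of $f$.

We absorb the bandwidth into the kernel, so a statement about all $K$ covers every $K_\delta=\delta^{-1}K(\cdot/\delta)$. The loss is
$$\phi(v)=\int(1-u)_+K(u-v)\,du.$$
Write $L(f)=\mathbb E\phi(yf)$, and let $L_n$ be its sample version. The estimator analyzed in [16] is
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F,\ \|f\|\le\Pi}\{L_n(f)+\lambda J(f)\}.\tag{2.1}$$
Throughout, $0<\lambda=O(n^{-1/2})$.

### 2.2 The link and the margin of a kernel

For a symmetric density $K$, let $g(x)=\int_x^\infty K$. Then $g(x)+g(-x)=1$ and $\phi'(v)=-g(v-1)$. At a point with log-odds $t$, the conditional risk of the score $u$ is
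$$Q_t(u)=\sigma(t)\phi(u)+\sigma(-t)\phi(-u).$$
Differentiation gives
$$Q_t'(u)=w(u)\{\sigma(\ell(u))-\sigma(t)\},\qquad \ell(u)=\log\frac{1-g(u+1)}{g(u-1)},\tag{2.2}$$
where $w(u)=1+g(u-1)-g(u+1)\in[1,2]$.

We call $\ell$ the *link* of $K$. It is odd, nondecreasing and continuous as a map into $[-\infty,\infty]$, and it tends to infinity with $u$. It converts the best unrestricted score into the true log-odds. Platt scaling [13] replaces it by a straight line.

The hinge bends at the score 1, which corresponds to the log-odds
$$\mu(K)=\ell(1)=\log\Big(1+\int_{-2}^2K\Big)\le\log2.$$
We call $\mu(K)$ the *margin* of $K$. If $K$ is continuous and positive at zero, then $\mu(K_\delta)\sim4K(0)/\delta$ as $\delta\to\infty$.

### 2.3 Two kernels from theta series

The link equals $au$ precisely where
$$e^{au}g(u-1)+g(u+1)=1.\tag{2.3}$$
Put $q=e^{-a}$. The entire function
$$G_a(x)=\frac12-\sum_{k\ge1}(-1)^{k-1}q^{k^2}\sinh(akx)\tag{2.4}$$
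solves (2.3) and satisfies $G_a(x)+G_a(-x)=1$, but it is monotone only on a window.

Our first kernel, $K^\circ_{a,A}$, equals $-G_a'$ on $|x|\le A/a+1$. Outside this window it has the symmetric exponential tails that make it a continuous probability density. We prove that this is possible when $A<\pi$ and $a$ is small.

Our second kernel is $K_a^\star=-(g_a^\star)'$, where
$$g_a^\star(x)=\frac{\sum_{j\text{ odd}}\gamma_j\,q^{j^2+jx}}{\sum_{j\text{ odd}}q^{j^2+jx}},\qquad \gamma_j=\sum_{l\ge0}(-1)^lq^{2l(l+j)}.\tag{2.5}$$
Here $j$ runs over all odd integers. We call $K_a^\star$ the *theta kernel*.

The following heuristic explains the constant $\pi$. Consider a walk on the integers that steps up from $k$ with probability $g(2k)$ and steps down otherwise. If (2.3) held everywhere, detailed balance would give the stationary weights $e^{-ak^2}$. A walk that never pauses puts equal mass on the even and odd sites, but for these weights the two masses differ by roughly $e^{-\pi^2/(4a)}$. Equation (2.3) must therefore be abandoned while $e^{-ak^2}$ is still large enough to make up the difference. This is before the log-odds $2ak$ reach $\pi$.

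## 3. LEARNING THEORY

We work with the following class of kernels.

**Assumption 1.** *The kernel $K$ is a symmetric probability density with a finite first moment, and it gives positive mass to every neighborhood of zero.*

The moment condition makes the loss finite. The class includes the Gaussian, Epanechnikov and logistic kernels at every bandwidth. The kernels we construct are continuous and everywhere positive, so they also meet the positivity condition of [16].

For $0<A\le\infty$, let $\mathcal P_A$ be the set of distributions satisfying
$$\mathrm P(y=1\mid\mathbf z,\mathcal X)=\sigma\{t(\mathbf z,\mathcal X)\}$$
for some $t\in\mathcal F$ with $|t|\le A$ almost surely. The distribution of the bounded predictors is arbitrary. Let $\mathcal R_{0-1}(f)$ be the classification error of $\operatorname{sign}(f)$ minus the Bayes error, and define
$$\Delta_A(K)=\sup_{\mathrm P\in\mathcal P_A}\ \limsup_{\Pi\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\,\mathcal R_{0-1}(\hat f).$$
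We say that $K$ is *consistent on* $\mathcal P_A$ if $\Delta_A(K)=0$. Unless stated otherwise, the results hold for every tensor format and every rank $R\ge1$.

**Theorem 1.** *A kernel satisfying Assumption 1 and consistent on $\mathcal P_A$ exists if and only if $A<\pi$.*

*For $A<\pi$ and all sufficiently small $a$, the kernel $K^\circ_{a,A}$ is consistent. For every $\mathrm P\in\mathcal P_A$ and $\Pi\ge\|t\|/a$, it gives*
$$\mathbb E\,\mathcal R_{0-1}(\hat f)\le\big[2a\{\lambda J(t/a)+6\Pi n^{-1/2}\}\big]^{1/2}=O(n^{-1/4}).$$

*Moreover, let $A^*(\mu)$ be the supremum of the $A$ for which some kernel of margin $\mu$ is consistent on $\mathcal P_A$. As $\mu\to0$,*
$$A^*(\mu)=\pi-\frac3\pi\,\mu\log\frac1\mu+O(\mu).$$

The next theorem gives the size of the error once the threshold is reached.

**Theorem 2.** *For all $\pi\le A\le\infty$ and $0<\mu\le\log2$,*
$$c\,e^{-\pi^2/(4\mu)}\ \le\inf_{K:\ \mu(K)=\mu}\Delta_A(K)\ \le\ C\,e^{-\pi^2/(4\mu)},$$
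*where the infimum is over kernels satisfying Assumption 1. For $\mu<\log2$, a theta kernel attains the upper bound.*

The transition is therefore abrupt. For a fixed $A<\pi$, the optimal error is exactly zero at all small margins. At $A=\pi$, it is already of the same order as when the log-odds are unrestricted.

The upper bound comes from an exact extremal property.

**Theorem 3.** *For every $a>0$, the theta kernel $K_a^\star$ is a positive, real-analytic, symmetric density with exponential tails. Among all kernels satisfying Assumption 1,*
$$\min_K\ \sup_{u\in\mathbb R}|\ell(u)-au|=\varepsilon(a):=\log\frac{\sum_{j\text{ even}}e^{-aj^2}}{\sum_{j\text{ odd}}e^{-aj^2}},$$
*and $K_a^\star$ attains the minimum. Its margin is $a-\varepsilon(a)$, and $\Delta_\infty(K_a^\star)\le\frac32\varepsilon(a)$. As $a\to0$, $\varepsilon(a)\sim4e^{-\pi^2/(4a)}$.*

The shape of the theta kernel changes with its width. Our last result shows that tuning only the bandwidth, as in [16], cannot match it.

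**Theorem 4.** *Let $A>0$, and let all kernels below satisfy Assumption 1.*

*(a) The Epanechnikov kernel and every positive real-analytic kernel, including the Gaussian and logistic kernels, have $\Delta_A(K_\delta)>0$ for all $\delta>0$.*

*(b) Every fixed $K$ has $\liminf_{\delta\to\infty}\delta\,\Delta_A(K_\delta)>0$. Unless $K$ is a logistic density near zero, it even has $\liminf_{\delta\to\infty}\Delta_A(K_\delta)>0$.*

*(c) Take $I$ kernels with $\Delta_A>0$, and suppose $p_M\ge2I$. There is a single $\mathrm P\in\mathcal P_A$ on which, for all large $\Pi$, every data-driven choice among the $I$ fitted classifiers is inconsistent.*

## 4. COMPUTATION

The theta kernel gives a convex loss with a Lipschitz derivative, so it can be used in the gradient algorithm of [16]. The derivative is $-g_a^\star(v-1)$. The terms in (2.5) decay at a Gaussian rate around $j=-x/2$, and the values of the loss need only a one-dimensional quadrature.

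Table 1 compares the uniform log-odds errors of the theta kernel and of the logistic kernel with the same margin. For $g(x)=\sigma(-bx)$, formula (2.2) gives the margin $\log\{2\sigma(2b)\}$. The only slope with a finite uniform error is then $b$, and that error also equals $b$. For the Gaussian and Epanechnikov kernels, the uniform error is infinite at every slope.

*Table 1. Uniform log-odds error, evaluated from the closed forms*

| $a$ | margin $\mu$ | theta kernel | logistic kernel |
|---|---|---|---|
| $1$ | 0.658 | 0.342 | 1.66 |
| $1/2$ | 0.471 | 0.0288 | 0.696 |
| $1/4$ | 0.250 | $2.1\times10^{-4}$ | 0.292 |
| $1/8$ | 0.125 | $1.1\times10^{-8}$ | 0.134 |

## 5. DISCUSSION

We have shown that symmetric smoothing of the hinge loss can match the logistic model only while the log-odds stay below $\pi$. We have also found the least possible error beyond that point. The proofs apply equally to the vector classifier of [15] with a fixed bandwidth and a vanishing penalty.

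The lower bounds are worst-case over the design, so they do not conflict with the good performance on Gaussian predictors reported in [16]. They also depend on the symmetry of the kernel, since a logistic density shifted by one unit simply reproduces the logistic loss. As in [16], the upper bounds concern a global minimizer of (2.1).

It would be interesting to find the thresholds for other models, such as probit, and to study the finite-sample behavior of the theta kernel.

## A. APPENDIX: TECHNICAL PROOFS

We first give two lemmas that relate the classification error to the link, and two lemmas on theta series.

Let $\xi_n=\sup\{L(f)-L_n(f):f\in\mathcal F,\ \|f\|\le\Pi\}$. It is nonnegative because $0\in\mathcal F$. Since $\phi$ is 1-Lipschitz, symmetrization and contraction [8] bound $\mathbb E\xi_n$ by twice the Rademacher complexity of the scores. That complexity is at most $3\Pi n^{-1/2}$. Thus, for every $f\in\mathcal F$ with $\|f\|\le\Pi$,
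$$L(\hat f)\le L_n(f)+\lambda J(f)+\xi_n,\qquad \mathbb E\xi_n\le6\Pi n^{-1/2}.\tag{A.1}$$

The first lemma is a comparison inequality of the type in [1].

**Lemma 1.** *Let $a>0$ and $\epsilon\ge0$, and suppose $|\ell(u)-au|\le\epsilon$ for $|u|\le(A+\epsilon)/a$. For $\mathrm P\in\mathcal P_A$ and $\Pi\ge\|t\|/a$,*
$$\mathbb E\,\mathcal R_{0-1}(\hat f)\le\tfrac32\epsilon+\big[2a\{\lambda J(t/a)+6\Pi n^{-1/2}\}\big]^{1/2}.$$

*Proof.* Fix a number $t$ with $|t|\le A$. There is a $u_t$ with $\ell(u_t)=t$ and $|u_t-t/a|\le\epsilon/a$. By (2.2), it minimizes $Q_t$. Between $u_t$ and $t/a$ we have $|\ell-t|\le\epsilon$, and hence $|Q_t'|\le\epsilon/2$. Therefore
$$Q_t(t/a)-\min Q_t\le\epsilon^2/(2a).\tag{A.2}$$

If $t>\epsilon$ and $u\le0$, then (2.2) and $\sigma'\le1/4$ give
$$Q_t(u)-\min Q_t\ge Q_t(0)-Q_t\Big(\frac{t-\epsilon}a\Big)\ge\frac1a\int_\epsilon^t\{\sigma(t)-\sigma(v)\}\,dv\ge\frac2a\{\sigma(t)-\sigma(\epsilon)\}^2.$$
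The case $t<-\epsilon$ is symmetric, and $2\sigma(\epsilon)-1\le\epsilon/2$. So whenever $ut\le0$,
$$|2\sigma(t)-1|\le\epsilon/2+[2a\{Q_t(u)-\min Q_t\}]^{1/2}.$$
The left side is the conditional excess error of a wrong sign. Take $u=\hat f$, integrate, and apply Jensen's inequality, (A.1) and (A.2). □

**Lemma 2.** *For $0<u<v$ with $\ell(v)<A<\infty$, put*
$$\kappa(u,v)=\frac{u\ell(v)-v\ell(u)}{u+v}.$$
*Then*
$$\Delta_A(K)\ge\frac{\sigma'(A)}6\min\{|\kappa(u,v)|,\ A-\ell(v)\}.$$
*Consequently, for finite $A$, $\Delta_A(K)=0$ if and only if $\ell(u)=au$ on $[0,A/a]$ for some $a>0$.*

*Proof.* Let $s$ be half the minimum in the statement, and assume $s>0$. After interchanging the names $u$ and $v$ if necessary, we have $\kappa\ge2s$ and $\ell(u),\ell(v)\le A-2s$.

Let $T$ be the affine function that equals $\ell-s$ at $-u$ and at $v$. Then $T(0)=\kappa-s\ge s$, and $|T|\le A$ on $[-u,v]$. We use three design points, indexed by $x\in\{-u,0,v\}$:
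$$\mathbf z=0,\qquad \mathcal X=\frac{x}{u+v}\,\mathbf e_1\circ\cdots\circ\mathbf e_1,\qquad \mathrm P(y=1\mid x)=\sigma(T(x)).$$
On these points $\mathcal F$ consists exactly of the affine functions of $x$.

Put $r_x=Q'_{T(x)}(x)$. By (2.2), each of $r_{-u}$, $r_v$ and $-r_0$ is at least $s\sigma'(A)$. Give the three points the probabilities
$$\frac{v}{Z(u+v)r_{-u}},\qquad\frac1{2Z|r_0|},\qquad\frac{u}{Z(u+v)r_v},$$
where the normalizing constant satisfies $Z\le3/\{2s\sigma'(A)\}$.

At $f_0(x)=x$, the derivative of $L$ in an affine direction $h$ is
$$\frac1Z\Big\{\frac{v\,h(-u)+u\,h(v)}{u+v}-\frac{h(0)}2\Big\}=\frac{h(0)}{2Z}.$$
By convexity, every affine $f$ with $f(0)\ge0$ has $L(f)\ge L(f_0)$. On the other hand, subtracting a small positive constant from $f_0$ strictly lowers $L$. For large $\Pi$, (A.1) then shows that $\hat f(0)<0$ with probability tending to one.

Since $T(0)>0$, the middle point is misclassified. It contributes the excess error
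$$\frac{2\sigma(T(0))-1}{2Z|r_0|}=\frac1{w(0)Z}\ge\frac{s\sigma'(A)}3.$$
This proves the inequality.

If $\Delta_A=0$, the inequality forces $\ell(u)/u$ to be constant on $\{u>0:\ell(u)<A\}$. This set is a bounded interval, and $\ell=A$ at its right endpoint, which gives the stated form of $\ell$. The converse is Lemma 1 with $\epsilon=0$. □

For $0<q<1$, Jacobi's triple product gives
$$\omega_q(s):=\sum_{k\in\mathbb Z}q^{k^2}e^{iks}=\prod_{k\ge1}(1-q^{2k})(1+2q^{2k-1}\cos s+q^{4k-2}).\tag{A.3}$$
Thus $\omega_q$ is positive, even and decreasing on $[0,\pi]$.

**Lemma 3.** *Let $\Psi_q(z)=\sum_{k\ge1}(-1)^{k-1}q^{k^2}z^k$. For $0<z\le1$,*
$$\frac{qz}{(1+z)^2}\le z\Psi_q'(z)\le1,\qquad \frac{qz}{1+z}\le\Psi_q(z)<\frac12.$$

*Proof.* Integration by parts gives $kq^{k^2}=-\frac1{2\pi}\int_{-\pi}^\pi\omega_q'(s)\sin(ks)\,ds$. Summing a geometric series, we obtain for $z<1$
$$z\Psi_q'(z)=\frac1{2\pi}\int_{-\pi}^\pi\frac{-\omega_q'(s)\sin s}{z+z^{-1}+2\cos s}\,ds.$$
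The numerator is nonnegative by (A.3). Replacing $\cos s$ by 1 gives the first lower bound, which extends to $z=1$ by continuity. Integrating the resulting bound on $\Psi_q'$ gives the second. Also $\Psi_q(z)\le\Psi_q(1)=\{1-\omega_q(\pi)\}/2<1/2$.

The integral increases with $z$, so it remains to bound $\Psi_q'(1)$. With $b(x)=xq^{x^2}$,
$$\Psi_q'(1)=-\frac12\sum_{k\ge1,\ k\text{ odd}}\{b(k-1)-2b(k)+b(k+1)\}\le\frac12\int_0^\infty|b''|=\frac{1+4e^{-3/2}}2<1.\qquad□$$

**Lemma 4.** *Let $q=e^{-a}$, $H(x)=\Psi_q(e^{-ax})$ and $\Theta(x)=\sum_{k\in\mathbb Z}(-1)^kq^{k^2+kx}$. Then $G_a=H+\Theta/2$, and $G_a$ solves (2.3) on $\mathbb R$. Moreover,*
$$\Theta(x)=2\sqrt{\frac\pi a}\;e^{ax^2/4}\sum_{j\ge1,\ j\text{ odd}}e^{-\pi^2j^2/(4a)}\cos\frac{\pi jx}2.\tag{A.4}$$
*In particular, with $\theta=\Theta(0)$ and for every integer $k$,*
$$\Theta(2k)=(-1)^kq^{-k^2}\theta,\qquad \theta\ge2\sqrt{\pi/a}\;e^{-\pi^2/(4a)}.\tag{A.5}$$

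*Proof.* We have $\Theta(x)=1-H(x)-H(-x)$, which gives $G_a=H+\Theta/2$. Shifting the summation index by one yields
$$e^{au}H(u-1)=1-H(u+1),\qquad e^{au}\Theta(u-1)=-\Theta(u+1).$$
Hence $G_a$ solves (2.3). Formula (A.4) is Poisson summation applied to $\Theta(x)=e^{ax^2/4}\sum_k(-1)^ke^{-a(k+x/2)^2}$, and (A.5) follows from it. □

We prove Theorem 3 first, because Theorems 2 and 1 build on it in turn.

**Proof of Theorem 3.** *The kernel is valid.* For odd $j>0$, we have $\gamma_j=1-\Psi_{q^2}(q^{2j})$. In the series for $\gamma_{-j}$, the terms $l$ and $j-l$ cancel for $0\le l\le j$, and the remaining terms sum to $1-\gamma_j$. By Lemma 3, $(\gamma_j)$ is therefore a strictly increasing sequence in $(0,1)$ with $\gamma_{-j}=1-\gamma_j$.

It follows that $g_a^\star(x)+g_a^\star(-x)=1$. Also
$$K_a^\star(x)=a\operatorname{Cov}(j,\gamma_j)>0,$$
where the odd integer $j$ has probabilities proportional to $q^{j^2+jx}$. The variance of $j$ is continuous and periodic in $x$, so $K_a^\star$ is bounded. Both series in the ratio (2.5) are entire and the denominator is positive on $\mathbb R$, so $K_a^\star$ is real-analytic.

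*Its link.* Shifting $l$ gives $1-\gamma_j=q^{2j+2}\gamma_{j+2}$. Hence
$$\sum_{j\text{ odd}}(1-\gamma_j)q^{j^2+j(u+1)}=e^{2au}\sum_{j\text{ odd}}\gamma_jq^{j^2+j(u-1)}.$$
The denominator in (2.5) is $e^{ax^2/4}W(x)$, where $W(x)=\sum_{j\text{ odd}}e^{-a(j+x/2)^2}$. The link of $K_a^\star$ is thus
$$\ell^\star(u)=au+\log\frac{W(u-1)}{W(u+1)}.$$

By Poisson summation, $W(x)$ is a positive multiple of $\omega_{\tilde q}(\pi(x-2)/2)$, with $\tilde q=e^{-\pi^2/(4a)}$. By (A.3), it has period 4, its minimum at 0 and its maximum at 2. Since $\varepsilon(a)=\log\{W(2)/W(0)\}$, we get
$$|\ell^\star(u)-au|\le\varepsilon(a),\qquad \ell^\star(2k-1)-a(2k-1)=(-1)^k\varepsilon(a).\tag{A.6}$$

In particular $g_a^\star(u-1)\le e^{\varepsilon(a)-au}$, so $K_a^\star$ has total mass one and exponential tails. The margin is the case $k=1$ of (A.6), and the bound on $\Delta_\infty$ follows from Lemma 1. As $a\to0$,
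$$\varepsilon(a)=\log\{\omega_{\tilde q}(0)/\omega_{\tilde q}(\pi)\}\sim4\tilde q.$$

*Optimality.* We use an alternation argument in the manner of Chebyshev. Suppose a kernel satisfies $|\ell(u)-au|<\varepsilon(a)$ at all positive odd integers $u$. Put $\rho_k=e^{\ell(2k-1)}$ and $\rho_k^\star=e^{\ell^\star(2k-1)}$. By (A.6), $(-1)^{k-1}(\rho_k-\rho_k^\star)>0$.

Let $\zeta_k=(-1)^k\{g(2k)-g_a^\star(2k)\}$, so that $\zeta_0=0$. The relation $g(2k)=1-\rho_kg(2k-2)$ and its analogue for $g_a^\star$ give
$$\zeta_k=\rho_k\zeta_{k-1}+(-1)^{k-1}(\rho_k-\rho_k^\star)\,g_a^\star(2k-2)>\rho_k\zeta_{k-1}.$$
Thus $\zeta_1>0$. Since $\rho_k\to\infty$, we get $\zeta_k\to\infty$, which contradicts $|\zeta_k|\le1$. □

**Proof of Theorem 2.** *Upper bound.* The margin $a-\varepsilon(a)$ of $K_a^\star$ is positive and continuous in $a$. It tends to $0$ as $a\to0$ and to $\log2$ as $a\to\infty$. So it takes every value $\mu\in(0,\log2)$.

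For $a$ below a small absolute constant, $1/\mu-1/a=\varepsilon(a)/(a\mu)\le1$. Theorem 3 then gives $\Delta_\infty\le Ce^{-\pi^2/(4\mu)}$. For the remaining $a$, the margin is bounded away from zero, and the trivial bound $\Delta_\infty\le1$ suffices. The trivial bound also covers $\mu=\log2$.

*Lower bound.* It suffices to take $A=\pi$. Fix $K$, and put
$$a=\mu(K),\qquad q=e^{-a},\qquad D=6\Delta_\pi(K)/\sigma'(\pi).$$
Let $N$ be the least integer with $2N\ge\pi/a-1.02$, and write $u_k=2k-1$. Then $2\le N\le\pi/a$ and $au_N<\pi-0.02a$.

If $2ND>0.01a$, then $D\ge ca^2\ge ce^{-\pi^2/(4a)}$ and we are done. Assume from now on that $2ND\le0.01a$. By Lemma 2,
$$|\kappa(u,v)|\le D\quad\text{whenever }0<u<v\text{ and }\ell(v)\le\pi-0.01a.\tag{A.7}$$

*Step 1: the link is nearly linear up to $u_N$.* Suppose that $\ell(u_N)\ge\pi-0.01a$. Then some $v\in(1,u_N]$ has $\ell(v)=\pi-0.01a$. Applying (A.7) to the pair $(1,v)$ gives
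$$\ell(v)\le av+(1+v)D<\pi-0.01a,$$
a contradiction. So (A.7) applies to all $v\le u_N$.

Let $\eta_k=\ell(u_k)-au_k$, so that $\eta_1=0$. The pairs $(1,u_k)$ and $(u_k,u_{k+1})$ give $|\eta_k|\le2kD$ and $|u_k(\eta_{k+1}-\eta_k)-2\eta_k|\le4kD$. Hence
$$|\eta_k|\le2kD\le0.01\quad(k\le N),\qquad|\eta_{k+1}-\eta_k|\le8D\quad(k<N).\tag{A.8}$$

*Step 2: $g$ follows $G_a$ on the even integers.* Let $d_k=g(2k)-G_a(2k)$, so that $d_0=0$. By the definition of $\ell$ and Lemma 4,
$$d_k+e^{au_k}d_{k-1}=-(1-e^{-\eta_k})\{1-g(2k)\}.$$
Multiply by $(-1)^kq^{k^2}$ and sum over $k\le N$. The left side telescopes, which gives
$$q^{N^2}|d_N|=\Big|\sum_{k=1}^N(-1)^kb_k\{1-g(2k)\}\Big|,\qquad b_k=q^{k^2}(1-e^{-\eta_k}).$$

By (A.8), $\max_k|b_k|\le CD\max_k kq^{k^2}\le CDa^{-1/2}$, and
$$\sum_{k<N}|b_{k+1}-b_k|\le CD\sum_{k\ge1}\big\{q^{k^2}+k(q^{k^2}-q^{(k+1)^2})\big\}\le CDa^{-1/2}.$$
The factor $1-g(2k)$ is monotone with values in $[0,1]$. Multiplying by it increases the total variation by at most $\max_k|b_k|$. An alternating sum is at most its largest term plus the total variation of its terms, so
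$$q^{N^2}|d_N|\le CDa^{-1/2}.\tag{A.9}$$

*Step 3: $G_a(2N)$ is not a possible value of $g(2N)$.* Both $g(2N)$ and $H(2N)$ lie in $[0,1/2]$. By (A.5),
$$q^{N^2}|d_N|\ge(\theta-q^{N^2})/2.$$
Since $2aN\ge\pi-1.02a$, (A.5) also gives
$$\theta q^{-N^2}\ge2\sqrt{\frac\pi a}\;e^{a/4}e^{-0.51\pi}\ge2\sqrt{\frac\pi{\log2}}\;2^{1/4}e^{-0.51\pi}>5.06\times0.2>1.01.$$
Here we used that $a\le\log2$ and that $a^{-1/2}e^{a/4}$ decreases on $(0,2)$. Therefore
$$q^{N^2}|d_N|\ge\theta/202\ge ca^{-1/2}e^{-\pi^2/(4a)}.$$
Comparing this with (A.9) yields $D\ge ce^{-\pi^2/(4a)}$. □

**Proof of Theorem 1.** Every kernel satisfying Assumption 1 has a positive margin. Theorem 2 therefore rules out consistency for $A\ge\pi$.

For the construction, let $a\le1/2$ and suppose that
$$(A+a)^2\le\pi^2-6a\log(1/a)-C_0a,\tag{A.10}$$
where $C_0$ is a large absolute constant. For a fixed $A<\pi$, this holds for all small $a$. Put $x_0=A/a+1$. On $[0,x_0]$ we have $ax\le\pi$, so Lemma 3 gives $H\ge c$ and $-H'\ge ca$. By (A.4), on the same interval,
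$$|\Theta|+|\Theta'|\le Ca^{-1/2}\exp\Big\{\frac{(A+a)^2-\pi^2}{4a}\Big\}\le Ce^{-C_0/4}a.$$
For $C_0$ large enough, it follows that $G_a>0$ and $G_a'<0$ on $[0,x_0]$.

Set $g=G_a$ on $[0,x_0]$, and for $x>x_0$ set
$$g(x)=G_a(x_0)\exp\{(x-x_0)G_a'(x_0)/G_a(x_0)\}.$$
Extend $g$ by $g(-x)=1-g(x)$. Then $K^\circ_{a,A}=-g'$ is a continuous, positive, symmetric density with exponential tails. Since $g=G_a$ on $[-x_0,x_0]$, Lemma 4 gives $\ell(u)=au$ for $|u|\le A/a$. Lemma 1 with $\epsilon=0$ now gives the stated rate.

When $A\ge a$, this kernel has margin $a$. Solving (A.10) for $A$ therefore yields
$$A^*(\mu)\ge\pi-\frac3\pi\mu\log\frac1\mu-C\mu.$$

For the reverse inequality, let $K$ have a small margin $a$ and be consistent on $\mathcal P_A$. We may assume $A>1$. By Lemma 2 the link is linear up to the level $A$, and its slope is $\ell(1)=a$.

Let $k$ be the largest odd integer with $2k+1\le A/a$, so that $2ak>A-5a$. Starting from $g(0)=1/2$, the recursion (2.3) gives $g(2j)=G_a(2j)$ for $0\le j\le k+1$. Lemma 3 gives $-H'\le a$ on $[0,\infty)$. Using (A.5), we obtain
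$$0\le g(2k)-g(2k+2)\le2a-\theta q^{-k^2}.$$
The lower bound on $\theta$ now implies $(A-5a)^2\le\pi^2-6a\log(1/a)$. This is the matching upper bound on $A^*(\mu)$. □

**Proof of Theorem 4.** Since $\Delta_A$ is nondecreasing in $A$, we may take $A$ finite in (a) and (b).

(a) Suppose $\Delta_A=0$. By Lemma 2, $\ell(u)=au$ near zero for some $a>0$. For a positive real-analytic kernel, this identity extends to all of $\mathbb R$, which contradicts Theorem 3. For the Epanechnikov kernel, $e^{\ell(u)}$ is a rational function on some interval $(0,u_0)$, so it cannot equal $e^{au}$ there.

(b) Let $\ell_\delta$ be the link of $K_\delta$. As $\delta\to\infty$,
$$\ell_\delta(\delta x)\to\ell_\infty(x):=\log\frac{1-g(x)}{g(x)}.$$
Suppose first that $\ell_\infty(x)/x$ takes different values at two points $0<x_1<x_2$ with $\ell_\infty(x_2)<A$. Lemma 2 at $(\delta x_1,\delta x_2)$ then gives $\liminf\Delta_A(K_\delta)>0$.

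Otherwise $g(x)=\sigma(-bx)$ for $|x|<A/b$, for some $b>0$. For fixed $x$ in this range,
$$\ell_\delta(\delta x)=bx-\frac b\delta\tanh\frac{bx}2+O(\delta^{-2}).$$
The function $\tanh(bx/2)/x$ is strictly decreasing for $x>0$. So $|\kappa(\delta x_1,\delta x_2)|$ has exact order $1/\delta$ for fixed $0<x_1<x_2<A/b$, and Lemma 2 applies.

(c) If $A=\infty$, replace it by $\pi$, which Theorem 2 allows. For each of the $I$ kernels, the proof of Lemma 2 supplies a three-point design. Mix these designs with equal weights, and encode the point $x$ of the $i$th design as
$$\mathcal X=\tfrac12\,\mathbf e_1\circ\cdots\circ\mathbf e_1\circ\Big(\mathbf e_{2i-1}+\frac{x}{u+v}\,\mathbf e_{2i}\Big),$$
where $u,v$ are the parameters of that design. The restrictions of a score in $\mathcal F$ to the $I$ designs are affine functions, and they can be chosen independently of each other.

Consider the loss of the $i$th kernel. If a score is nonnegative at the middle point of the $i$th design, its risk can be lowered by a fixed amount by changing only that restriction. By (A.1), for large $\Pi$ the $i$th fit misclassifies this point with probability tending to one. A union bound over $i$ shows that, with probability tending to one, all $I$ fits have excess error bounded away from zero. □
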